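# The x-and-y-axes travelling salesman problem in linear time after sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the x-and-y-axes travelling salesman problem one seeks a shortest Euclidean tour through $n$ cities on two perpendicular lines. Çela, Deineko & Woeginger solved it in $O(n^2)$ time. We solve it on the real RAM in $O(n)$ time if the cities are sorted along the axes, and in $O(n\log n)$ time otherwise. Both bounds are optimal. More generally, for cities on the coordinate axes of $\mathbb R^d$ our algorithm takes $2^{O(d\log d)}n$ time after sorting. If $d$ is part of the input, the problem is NP-hard.

**Keywords.** Euclidean travelling salesman problem; well-solvable case; linear-time algorithm; Monge property; dynamic programming.

## 1 Introduction

The *travelling salesman problem* (TSP) asks for a shortest closed tour through $n$ given cities. It is NP-hard even if the cities are points of the Euclidean plane (Papadimitriou [12]). Much work has therefore gone into tractable special cases, which are surveyed by Gilmore, Lawler & Shmoys [9] and by Burkard et al. [1].

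One family of such cases confines the cities to a few curves. Cutler [3] treated three parallel lines, and Rote [14] any fixed number of parallel lines. Deineko, van Dal & Rote [4] treated a convex polygon with a line segment inside. Rubinstein, Thomas & Wormald [15] obtained a polynomial algorithm for every fixed finite family of smooth compact curves with finitely many intersections, none of them tangential. The degree of their polynomial depends on the family.

In 1980 Cutler [3] asked about cities on two perpendicular lines, the *x-and-y-axes TSP* (XY-TSP). Çela, Deineko & Woeginger [2] answered the question with an $O(n^2)$ algorithm, and we know of no faster one. They build on the observation from [15] that an optimal tour has only few edges leaving a circle around the origin.

**Contribution of this paper.** We determine the complexity of the XY-TSP up to a constant factor, and extend its solution to any number of mutually perpendicular axes. Our algorithm works on the real RAM, where arithmetic operations, square roots and comparisons take unit time.

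**Theorem 1.1** *Let $d\ge2$, and let $n$ cities on the coordinate axes of $\mathbb R^d$ be given in sorted order along each axis. Then a shortest Euclidean tour can be found in $2^{O(d\log d)}n$ time. In particular, the XY-TSP can be solved in $O(n)$ time for sorted input and in $O(n\log n)$ time for unsorted input.*

The constants in these bounds are large, and we have not tried to reduce them.

We process the cities by increasing distance from the origin. Section 3 shows that a finite automaton can generate an optimal tour in this order. It can also pay for every edge, except for edges that skip over cities to the far end of what we call a spike. Sections 4 to 6 show that the spikes whose far ends are hard to predict occur in disjoint phases, and that the cost of their skipping edges is a Monge function of the start and the end of the phase. Section 7 optimizes over all phases by on-line matrix searching. Section 8 proves the lower bounds.

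The treatment of the origin and the Monge inequality in Section 2 are taken from [2]. The exchange arguments of Section 3 are in the spirit of that paper, and Corollary 3.2 is a version of its Theorem 3.1. Matrix searching has been used to speed up other cases of the TSP, for instance by Park [13] and by García & Tejel [7].

## 2 Preliminaries

We assume that the cities are distinct and not all collinear, since duplicates and collinear instances are trivial after sorting. A *ray* is an open half-axis, and $-\beta$ is the ray opposite to $\beta$. A city in the origin counts as the only city of an extra ray on an extra axis.

The *radius* of a city is its distance from the origin. By merging the sorted lists we number the cities by non-decreasing radius. We write $\prec$ for this order, and the words *before*, *after*, *first* and *last* refer to it. The city just before $t$ is $t^-$, and the city just after $t$ is $t^+$. We also call $t$ a *time*, namely the moment at which the cities up to $t$ have been processed.

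**In arithmetic expressions, and next to $<$ or $\le$, a city stands for its radius.** Put
$$h(x,y)=\sqrt{x^2+y^2},\qquad \varphi(x,y)=h(x,y)-y .$$
The distance $\delta(x,y)$ of two cities is at most $x+y$. It is at most $h(x,y)$ unless they lie on opposite rays, and it equals $h(x,y)$ if they lie on different axes.

A *gap* is a pair of consecutive cities of a ray. An edge is *axial* if it is a gap, and it is a *cross edge* if it joins different axes. A *2-exchange* replaces two edges $x\to y$ and $x'\to y'$ of an oriented tour by $xx'$ and $yy'$, and always yields a tour. The next lemma is classical (compare Flood [5]).

**Lemma 2.1** *No edge of an optimal tour contains a city in its interior.*

*Proof.* Suppose that $c$ is interior to $x\to y$, and let $c\to c'$ be the edge leaving $c$. Then $c$ lies between $y$ and $c'$. This is clear if $c'=x$, and otherwise a 2-exchange gives $\delta(y,c')\ge\delta(y,c)+\delta(c,c')$. By symmetry, both edges at $c$ run along the line $xy$ in the direction opposite to $x\to y$.

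Call an edge *doubled* if it shares a segment with an oppositely directed edge. We have found one. Now let $x\to y$ be any doubled edge, directed to the right, say. Among the opposite edges overlapping it, choose one whose tail $s$ is rightmost. By the first paragraph $s$ is not interior to $xy$. So either $s=y$, or $y$ is interior to the chosen edge. In both cases the edge leaving $y$ is doubled and lies on the same line. Hence all cities are collinear, a contradiction. □

As in [2], we may assume the following.

> **Property P.** Some optimal tour has only axial edges and cross edges.

By Lemma 2.1, this can only fail if the origin is not a city and an optimal tour passes through it. Adding the origin as a city then preserves the optimal length and establishes Property P. So we run our algorithm on the given instance and on the instance with the origin added, shortcut the added city, and keep the better tour.

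**Lemma 2.2** *Let all arguments be non-negative.*

(a) *If $x\le x'$ and $y\le y'$, then $h(x,y)+h(x',y')\le h(x,y')+h(x',y)$. The inequality is strict if $x<x'$ and $y<y'$.*

(b) *The function $\varphi(x,y)$ is non-increasing in $y$ and at most $x^2/(2y)$. For $y\le x$ it is at least $(\sqrt2-1)x$.*

(c) *If $x,k>0$ and $\varphi(x,y)\le x/k$, then $y\ge (k-1/k)\,x/2$.*

*Proof.* Parts (a) and (b) follow from $h(x',y)-h(x,y)=(x'^2-x^2)/(h(x',y)+h(x,y))$. For (c), square the inequality $h(x,y)\le y+x/k$. □

Among the optimal tours of Property P we fix a tour $T$ that maximizes the sum, over its cross edges, of the product of the numbers of the two endpoints. A gap is *broken* if it is not an edge of $T$. The broken gaps cut the rays into *runs*. The first city $q$ of a run is its *bottom*, and the last city $p$ is its *top*. The tour joins the run to the remaining cities by two cross edges $uq$ and $vp$. We call $u$ the *bottom partner* and $v$ the *top partner*. If $q=p$, we name them so that $u\preceq v$.

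**Lemma 2.3** *Every run satisfies $u\preceq v$.*

*Proof.* Otherwise *reverse* the run, that is, use $vq$ and $up$ instead. By Lemma 2.2(a) the tour stays optimal, while the sum defining $T$ increases. □

A *spike* is a run whose top partner comes before its top. This partner is the *foot* of the spike.

A gap $ce$ with $c<e$ is *narrow* if $e<1.04c$, and *wide* if $e\ge 6c$. A *portal* is an end of a gap that is not narrow, and a *landmark* is an end of a wide gap. The first and the last city of every ray are also portals and landmarks. These four notions do not depend on $T$.

## 3 The structure of optimal tours: consecutive runs

**Theorem 3.1** *Consider a run with top $p$ and top partner $v$. Suppose that the next run on the same ray has bottom $s$ and bottom partner $w$.*

(a) *We have $w>p$. Hence both partners of any run have larger radius than all cities below that run on its ray.*

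(b) *If $v\le p$, then $s\ge\sqrt2\,p$. Hence the top of every spike is a portal.*

(c) *If the gap $ps$ is narrow, then $v>12p$ and $w>12s$.*

*Proof.* Let $q$ and $u$ be the bottom and the bottom partner of the lower run. Orient $T$ so that it contains $w\to s$. It leaves the lower run by an edge $x\to y$ with $x<s$ and $y\in\{u,v\}$. If $w<y$, then a 2-exchange shortens $T$ by Lemma 2.2(a). Thus $u\le y\le w$.

Replace the edges $uq$, $vp$, $ws$ by $uv$, $wq$, $ps$. This gives a tour $T_1$, and the lengths satisfy
$$|T_1|-|T|\le u+v+h(w,q)+s-p-h(u,q)-h(v,p)-h(w,s). \tag{1}$$
As $u\le w$, we have $h(w,q)-h(u,q)\le w-u$. The optimality of $T$ now yields
$$s-p\ \ge\ \varphi(p,v)+\varphi(s,w).$$
Part (a) follows from $\varphi(p,v)>0$ and $\varphi(s,w)\ge s-w$. Part (b) follows from Lemma 2.2(b), and part (c) from Lemma 2.2(c) with $k=25$. □

An edge $xy$ is *pending* at time $t$ if $x\preceq t\prec y$. We say that it *leads to* the ray of $y$.

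**Corollary 3.2** *At any time $t$, at most two pending edges of $T$ lead to a given ray $\rho$. If there are any, one of them ends in the first city of $\rho$ after $t$. If there is a second one, it joins foot and top of a spike containing that city.*

*Proof.* Let $c$ be the first city of $\rho$ after $t$. A pending axial edge on $\rho$ ends in $c$. By Theorem 3.1(a), so does a pending edge from a bottom partner to a bottom on $\rho$. At most one edge of these two kinds exists. Any other pending edge leading to $\rho$ joins foot and top of a spike. Both partners of this spike are $\preceq t$, so it contains $c$ by Theorem 3.1(a). Hence it is unique, and $c$ receives an edge of one of the first two kinds. □

## 4 The structure of optimal tours: the zone of a spike

From now on $S$ denotes a spike on a ray $\beta$ with bottom partner $u$, bottom $q$, top $b$ and foot $a$. For a second spike $S'$ we use $u',q',b',a'$. Note that $a>0$, since otherwise $u=a$ is the origin and all cities are collinear. A city is *foreign* if it lies neither on $\beta$ nor on $-\beta$. If $b\ge100a$, the *zone* of $S$ is the interval of radii $[10a,\,b/10]$.

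**Theorem 4.1** *Let $S$ be a spike with $b\ge100a$.*

(a) *Let $ce$ be a cross edge of $T$ other than $uq$ and $ab$, with $c\le e$, $c\le b/10$ and $e\ge10a$. Then $e$ lies on $-\beta$. In particular, every cross edge at a foreign city of the zone goes to a city of larger radius on $-\beta$.*

(b) *If moreover $100a\le c\le b/100$, then $e>19c$.*

(c) *The zone contains at most four foreign landmarks.*

The proof rests on two lemmas.

**Lemma 4.2** *Let $T^*$ be any tour containing the path $u,q,\dots,b,a$. Let $ce$ be an edge of $T^*$ with no endpoint in $S$ and with $e$ not on $-\beta$. Then some tour has length at most*
$$|T^*|-\delta(c,e)+c+2a+\varphi(e,b).$$

*Proof.* Orient $T^*$ so that it contains $b\to a$, and delete $uq$, $ab$ and $ce$. These edges have total length at least $q+b+\delta(c,e)$. If $T^*$ contained $e\to c$, insert $uq$, $ac$, $eb$. Otherwise insert $aq$, $uc$, $eb$. Either way we get a tour, and the inserted edges have total length at most $q+c+2a+h(e,b)$. □

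**Lemma 4.3** *Let $S$ and $S'$ be spikes on $\beta$ and $-\beta$ with $b'\ge5a$. Then $-\beta$ has no city $s$ with $b'<s\le b$.*

*Proof.* Suppose that the run after $S'$ has bottom $s\le b$, and let $w$ be its bottom partner. Form the tour $T_1$ of (1) with $S'$ as the lower run. It contains $u,q,\dots,b,a$ and the edge $wq'$. Apply Lemma 4.2 to $T_1$ with $c=q'$ and $e=w$. Use $u'\le a'$, $h(u',q')\ge q'$ and $\varphi(w,b)\le\varphi(w,s)$. The total change in length is then at most
$$2a'-h(a',b')-b'+2a .$$
This expression increases with $a'$, and $a'\le b'$. So it is at most $(1-\sqrt2)b'+2a<0$, a contradiction. □

*Proof of Theorem 4.1.* (a) If $e$ is not on $-\beta$, Lemma 4.2 gives $\varphi(e,c)-\varphi(e,b)\le2a$. By Lemma 2.2(a) the left side is non-decreasing in $e$. So the inequality also holds for $e_0=\max(c,10a)\le b/10$. But
$$\varphi(e_0,c)-\varphi(e_0,b)\ge(\sqrt2-1)e_0-e_0/20>2a .$$

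(b) Lemma 4.2 with the roles of $c$ and $e$ exchanged gives $\varphi(c,e)\le2a+\varphi(c,b)\le c/50+c/200=c/40$. Now apply Lemma 2.2(c).

(c) First consider an axial edge $ce$ of $T$ between foreign cities, with $c<e$, $c\le b/10$ and $e\ge10a$. Lemma 4.2 gives
$$(2-\sqrt2)\min(e,b)\le e+b-h(e,b)\le2c+2a .$$
Since $2c+2a\le0.22b$, we have $e<b$. Hence $0.58e\le2c+0.2e$, and the gap $ce$ is not wide. It follows that every foreign landmark in the zone is an end of a run. By (a), it is a partner of a run on $-\beta$ whose top is at least $10a$.

Let $R$ be the lowest run on $-\beta$ whose top is at least $10a$. If its top exceeds $b/10$, then by Theorem 3.1(a) no higher run has a partner in the zone. Otherwise $R$ is a spike, by (a) applied to the edge from its top to its top partner. By Lemma 4.3 the next run lies beyond $b$, so the runs above that one have no partner in the zone. Thus at most two runs, and at most four partners, are involved. □

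We shall need one more exchange between opposite spikes.

**Lemma 4.4** *Let $S$ and $S'$ be spikes on $\beta$ and $-\beta$ with $a\le u'\le b/1000$ and $q'\le b/1000$. Then $99(u'^2-a^2)\le a'^2-u'^2$.*

*Proof.* We may assume $a<u'$. Put $\psi(x)=h(x,q')-h(x,b)$. Since $h(u',q')\le b/100$, the identity in the proof of Lemma 2.2 gives
$$\psi(u')-\psi(a)\ge 99(u'^2-a^2)/(2b)>0 .$$
Orient $T$ so that it contains $b\to a$. If it contained $u'\to q'$, a 2-exchange would shorten it by $\psi(u')-\psi(a)$. So it contains $a'\to b'$. Reverse $S'$, and apply a 2-exchange to $b\to a$ and $a'\to q'$. Altogether this replaces $ab$, $u'q'$, $a'b'$ by $aq'$, $a'b$, $u'b'$. Therefore
$$\psi(u')-\psi(a)\le[h(a',b)-h(u',b)]+[h(u',b')-h(a',b')]\le(a'^2-u'^2)/(2b).\qquad\square$$

## 5 The structure of optimal tours: hidden spikes

We now try to predict the top of a spike from a short list. A city of a ray $\rho$ is a *turning city* if the next city on its axis, in the order $\prec$, lies on $-\rho$. Let $N(t)$ be the union over all rays $\rho$ of the following lists, which may be incomplete or empty:

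- (N1) the first 400 portals of $\rho$ after $t$;
- (N2) the first 400 portals of $\rho$ after $t^*$, where $t^*$ is the first city of $-\rho$ after $t$;
- (N3) the first turning city of $\rho$ after $t$.

The spike $S$ is *hidden* at time $t$ if $a\preceq t\prec b$ and $b\notin N(t)$. An *event* is a city that is the earlier endpoint of a cross edge of $T$, or the top of a spike.

**Theorem 5.1** *Let $x>600a$ be an event, and let $S$ be hidden at time $x$. If $x$ is foreign, it is one of the first four foreign landmarks of radius at least $10a$. Otherwise $x$ lies on $-\beta$, and $-\beta$ has no city $s$ with $x<s\le b$.*

We first collect the properties of $N(t)$.

**Lemma 5.2**

(a) *If $b\in N(t)$ and $t\preceq t'\prec b$, then $b\in N(t')$. So the times at which a spike is hidden, if any, form an interval starting at its foot.*

(b) *A portal $p\succ t$ with $p\le1000t$ belongs to list (N1). So if $S$ is hidden at time $t$, then $t<b/1000$.*

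(c) *Let $S$ be hidden at time $t$, and let $S'$ be a spike on $-\beta$ with $u'\preceq t\prec b'$ and $5a'\le b$. Then $q'<b/1000$.*

*Proof.* (a) An entry of (N1) or (N3) stays in its list until it is reached. An entry of (N2) stays in its list until time $t^*$, and from then on belongs to (N1).

(b) Since $1.04^{177}>1000$, a ray has at most $2\cdot176+2$ portals with radius in $[t,1000t]$. Tops of spikes are portals by Theorem 3.1(b).

(c) By Theorem 3.1(a), the first city $t^*$ of $-\beta$ after $t$ belongs to $S'$. If $t^*\prec b$, then $q'\le t^*<b/1000$ by (b), because $b$ is not in (N2). Suppose that $b\prec t^*$. By Lemma 4.3 with the spikes exchanged, $\beta$ has no city $s$ with $b<s\le b'$. So $b$ is a turning city. It is the first one of $\beta$ after $t$, as no city of $-\beta$ comes between $t$ and $b$. This contradicts $b\notin N(t)$. □

*Proof of Theorem 5.1.* By Lemma 5.2(b) we have $600a<x<b/1000$, so $x$ lies in the zone of $S$.

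Suppose that $x$ is not foreign. By Theorem 4.1(a) it is not the earlier endpoint of a cross edge. So it is the top of a spike, and by Theorem 4.1(a) again it lies on $-\beta$. Lemma 4.3 finishes this case.

Suppose that $x$ is foreign. By Theorem 4.1(c) it suffices to show that $x$ is a landmark. Assume that it is not. Being an end of a run, $x$ is then an end of a broken gap $x_1x_2$ with $x_1<x_2<6x_1$. Both ends have radius in $[100a,b/100]$. By Theorem 4.1(a,b), each $x_i$ is joined to a city $y_i>19x_i$ on $-\beta$.

Both $y_1$ and $y_2$ exceed $x_2$, so by Theorem 3.1(a) they belong to the same run. This run is a spike $S'$ with $u'=x_1$ and $a'=x_2$. Lemma 5.2(c) at time $x$ gives $q'<b/1000$. Lemma 4.4 then gives $99(u'^2-a^2)\le35u'^2$, which contradicts $u'\ge100a$. □

## 6 The structure of optimal tours: phases

Let $\lambda(t)$ be the last city of radius at most $600t$. The spike $S$ is *wild* if it is hidden at time $\lambda(a)$, and *tame* otherwise. Put
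$$L(t)=N(t)\cup N(t^+)\cup N(\lambda(t)).$$
This set has $O(1)$ cities on each ray. It predicts the tops of tame spikes:
$$\text{if $S$ is tame, then } b\in L(t)\text{ for all } a\preceq t\prec b. \tag{2}$$
Indeed, if $\lambda(t)\prec b$, then $b\in N(\lambda(a))$, and so $b\in N(\lambda(t))$ by Lemma 5.2(a). Otherwise $b\le600t$, and Lemma 5.2(b) applies.

To describe the wild spikes we use *basic maps*. These send a city $t$ to one of the following cities, for a fixed ray $\rho$ and a fixed $j$:

- (B1) $t$, $t^-$, $t^+$ or $\lambda(t)$;
- (B2) the first city of $\rho$ after $t$, or the last city of $\rho$ up to $t$;
- (B3) the $j$-th entry of one of the lists (N1)–(N3) for $\rho$;
- (B4) the $j$-th landmark of radius at least $10t$ that is not on the axis of $\rho$, where $j\le4$;
- (B5) the upper end $e$ of the last narrow gap $ce$ of $\rho$ with $c-(e-c)/10\le t$.

There are $O(d)$ basic maps, and they do not depend on $T$. Each is non-decreasing on its domain and can be tabulated in $O(n)$ time with moving pointers. For (B5) one first replaces the numbers $c-(e-c)/10$ by their suffix minima. Let $\mathcal F$ be the family of the $O(d^2)$ compositions of two basic maps.

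**Theorem 6.1** *The wild spikes can be partitioned into groups, each consisting of one spike or of two spikes on opposite rays. Every group has times $a\preceq a'\preceq y\preceq y'\preceq z$ with the following properties.*

(a) *The feet of the group are $a$ and $a'$, where $a'=a$ for a single spike. The time intervals $[a,z]$ of different groups, called phases, are disjoint.*

(b) *There is no event $x$ with $y\prec x\preceq y'$.*

(c) *Each top $p$ of the group is either the last city of its ray up to $z$, or it satisfies $p\succ z$ and $p\in L(t)$ for all $z\preceq t\prec p$.*

(d) *The cities $a'$ and $y$ are images of $a$ under maps in $\mathcal F$. The city $y'$ and the tops are images of $z$ under maps in $\mathcal F$.*

We say that two spikes *overlap* if they are hidden at a common time.

**Lemma 6.2** *Overlapping spikes $S$ and $S'$ lie on opposite rays and satisfy $q'<b/1000$. No spike overlaps two others.*

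*Proof.* By Lemma 5.2(b), both tops exceed 1000 times either foot. Theorem 4.1(a), applied to the edge $a'b'$, puts $S'$ on $-\beta$. Lemma 5.2(c) gives $q'<b/1000$. If $S$ also overlapped a spike above $S'$, then the bottom of that spike would lie between $b'$ and $b/1000$. This contradicts Lemma 4.3. □

**Lemma 6.3** *If $S$ and $S'$ overlap and $a\prec a'$, then $a'$ is the image of $a$ under a basic map.*

*Proof.* Both spikes are hidden at time $a'$, so $1000a'<\min(b,b')$. If $a'>600a$, Theorem 5.1 provides a map (B4). If $a'\le600a$ is a portal, Lemma 5.2(b) provides a map (B3). So assume that $a'$ is not a portal, and let $\rho$ be its ray. We claim:

> (∗) If $x$ is an end of a broken narrow gap of $\rho$ and $a'/1.04\le x\le2a'$, then $x\in\{u,a,u',a'\}$.

By Theorem 3.1(c), $T$ has a cross edge $xe$ with $e>12x>10a'$. By Theorem 4.1(a), either it is $uq$ or $ab$, or $e$ lies on $-\beta$. In the latter case we have $e>u'$ and $x<b'$. By Theorem 3.1(a), $e$ then lies neither below nor above $S'$. So $x$ is a partner of $S'$, and (∗) follows.

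Both gaps at $a'$ are narrow, and one of them is broken. By (∗) its other end is $u$, $a$ or $u'$. If this end is $\preceq a$, then $a'$ is the first city of $\rho$ after $a$, and (B2) applies.

In the remaining case $u'a'$ is a narrow gap with $a\prec u'$. Lemma 4.4 gives $99(u'-a)u'\le3u'(a'-u')$, and hence $u'-(a'-u')/10\le a$. We show that $u'a'$ is the last narrow gap of $\rho$ with this property, so that (B5) applies.

Let $ce$ be a later one, and put $\gamma=e-c$. Then
$$a\le u'<a'\le c\le a+\gamma/10\quad\text{and}\quad\gamma<c/25 .$$
Thus $a'<e<2a'$, and by (∗) the gap $ce$ is an edge of $T$. Move $S'$ into this edge, replacing $u'q'$, $a'b'$, $ce$ by $u'a'$, $cq'$, $eb'$. The length changes by at most
$$(a'-u')-\gamma+(c-u')+\frac{e^2-a'^2}{2b'}\ \le\ -0.8\gamma+1.1\gamma\cdot\frac{3a'}{2b'}\ <\ 0,$$
a contradiction. □

*Proof of Theorem 6.1.* Put overlapping wild spikes into one group. By Lemma 6.2 the groups have the stated form. The times at which some spike of a group is hidden form an interval $[a,z]$, and these intervals are disjoint. This is (a).

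Fix a group with feet $a\preceq a'$. Let $S_0$ be a member that is hidden at time $z$, with foot $a_0$ and top $b_0$. It is hidden throughout $[a',z]$.

Consider a top $p$ of the group. If $p\preceq z$, it belongs to the other member, and Lemma 5.2(b) gives $p\ge5a_0$ and $z<b_0$. By Lemma 4.3, $p$ is the last city of its ray up to $z$. If $p=z^+$, then $p\in N(z)$. If $p\succ z^+$, then $p\in N(z^+)$ by the choice of $z$. Together with Lemma 5.2(a), this proves (c) and the statement on the tops in (d).

Let $y$ be the later of $\lambda(a')$ and the last foreign event up to $z$. Such an event exists, as $a$ is one. Since the spikes are wild, $a'\preceq y\preceq z$. If $y\ne\lambda(a')$, then $y>600a_0$. In that case Theorem 5.1 for $S_0$ shows that $y$ is the image of $a_0$ under a map (B4). With Lemma 6.3 we obtain the statement on $a'$ and $y$ in (d).

Finally, an event $x$ with $y\prec x\preceq z$ is not foreign and satisfies $x>600a_0$. By Theorem 5.1 it is the last city up to $z$ on the ray opposite to $S_0$. Put $y'=x^-$ if this event exists, and $y'=z$ otherwise. This gives (b) and the rest of (d). □

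## 7 The algorithm

We use the following on-line version of matrix searching.

**Theorem 7.1** (Larmore & Schieber [11]; see also Galil & Park [6]) *Let $w(i,j)$, for $1\le i<j\le m$, be computable in constant time and satisfy*
$$w(i,j)+w(i',j')\le w(i,j')+w(i',j)\qquad\text{for } i<i'<j<j'.$$
*Then the values $E(j)=\min_{i<j}\,(D(i)+w(i,j))$ and their minimizers can be reported in the order $j=2,\dots,m$ in total time $O(m)$. This holds even if each $D(j)$ with $j\geq2$ is supplied only after $E(j)$ has been reported.*

### 7.1 A layered graph

The digraph $G$ has an initial layer, which we treat as the time just before the first city, and one layer for each city. The nodes of layer $t$ are *states*, which describe pending edges as in Corollary 3.2. A state consists of:

- for each ray $\rho$, the number $m_\rho\in\{0,1,2\}$ of pending edges leading to $\rho$, which is $0$ if $\rho$ has no city after $t$;
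- a pairing of the pending edges, recording which of them are linked by paths through the processed cities;
- for each ray with $m_\rho=2$, a *label* for its second edge. The admissible labels are the cities of $\rho$ in $L(t)$ that come after $t$, and the symbol $\star$.

The initial and the last layer contain only the empty state. Each layer has at most $W=2^{O(d\log d)}$ nodes.

An arc into layer $c$, where $c$ lies on $\rho$, chooses the two edges at $c$ as follows.

1. If $m_\rho\ge1$, the first pending edge of $\rho$ ends in $c$. The second one, if present, must end in $c$ if its label is $c$. It may end in $c$ if its label is $\star$, and stays pending otherwise.
2. The city $c$ emits new edges until it has degree two. At most one of them is axial, and it becomes the first pending edge of $\rho$. This axial edge is compulsory if the second edge stays pending. The other new edges lead to rays on other axes.
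3. A new edge to a ray without pending edges becomes its first edge, and will end in its next city. A new edge to another ray with one pending edge becomes its second edge and receives a label. If the label is $\star$, the edge is *blind*.
4. The pairing is updated, and labels of edges that stay pending are kept. A cycle may be closed only at the last city.

The arc exists if the result is a state of layer $c$. Its cost is the total length of the new edges that are not blind. Thus every path through all layers describes a tour, whose length is the cost of the path plus the lengths of the blind edges. The graph can be built in $W^{O(1)}n$ time.

An arc is *ordinary* if it creates no blind edge. It is *idle* if $c$ merely receives the first pending edge of its ray and emits an axial edge. An idle arc does not change the state. So the idle arcs partition the nodes into directed paths, which we call *tracks*. In $T$, every city that is not an event has exactly this idle behaviour.

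### 7.2 Jumps

A *pattern* consists of a ray $\rho_1$, maps $f,f',g,g_1\in\mathcal F$, and optionally the ray $\rho_2=-\rho_1$ with a map $g_2\in\mathcal F$. Without $\rho_2$, the map $f$ is the identity. There are $d^{O(1)}$ patterns.

Let $a$ and $z$ be cities such that $f,f'$ are defined at $a$, the other maps are defined at $z$, and
$$a\preceq f(a)\preceq f'(a)\preceq g(z)\preceq z .$$
A *jump* is a path in $G$ from a node without $\star$ in layer $a^-$ to a node in layer $z$, followed by a relabelling. It must satisfy three conditions.

- (J1) The city $a$ emits a blind edge to $\rho_1$. If $\rho_2$ is present, $f(a)$ emits a blind edge to $\rho_2$. There are no other blind edges.
- (J2) All arcs between the layers $f'(a)$ and $g(z)$ are idle.
- (J3) If $\rho_i$ has the label $\star$ in layer $z$, then $g_i(z)$ is an admissible label for $\rho_i$, and the relabelling replaces $\star$ by it. Otherwise $g_i(z)$ is the last city of $\rho_i$ up to $z$.

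So a jump ends in a node without $\star$. Its cost is the cost of its path plus
$$A(a,z)=h\big(a,g_1(z)\big)+h\big(f(a),g_2(z)\big),$$
where the second term is omitted if $\rho_2$ is absent. A *route* is a sequence of ordinary arcs and jumps that starts in the initial layer. It is *complete* if it reaches the last layer.

**Lemma 7.2** *Every complete route describes a tour whose length is at most the cost of the route. Under Property P, some complete route has cost $|T|$.*

*Proof.* By (J3), a blind edge to $\rho_i$ ends in $g_i(z)$ or in an earlier city of $\rho_i$. Hence $A(a,z)$ covers the lengths of the blind edges of a jump. This proves the first claim.

For the second claim, follow $T$ through the layers, which is possible by Corollary 3.2. Label the edge from foot to top of a tame spike with its top. This label stays admissible by (2). For a wild spike use $\star$ until the end $z$ of its phase, and its top from then on. This is admissible by Theorem 6.1(c). By Theorem 6.1, each phase becomes a jump with $f(a)=a'$, $f'(a)=y$ and $g(z)=y'$, in which the $g_i(z)$ are the true tops. The phases are disjoint, and every edge is charged its exact length. □

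### 7.3 Proof of Theorem 1.1

For a node $\nu$ without $\star$, let $V(\nu)$ be the least cost of a route to $\nu$. We compute these values layer by layer. All costs are non-negative, so a number exceeding every tour length can serve as the cost of impossible transitions. Ordinary arcs are handled directly. It remains to handle the jumps of one fixed pattern in total time $W^{O(1)}n$.

*The two ends of a jump.* For every $a$ with $a\preceq f(a)\preceq f'(a)$, let $C_a(\nu,\mu)$ be the least cost of a path obeying (J1) from $\nu$ in layer $a^-$ to $\mu$ in layer $f'(a)$. For every $z$ with $g(z)\preceq z$ at which the $g_i$ are defined, let $C'_z(\mu,\nu)$ be the least cost of getting from $\mu$ in layer $g(z)$ to $\nu$ in layer $z$, by ordinary arcs and a relabelling obeying (J3).

Write the costs of the ordinary arcs into each layer as a $W\times W$ matrix. Then $C_a$ and $C'_z$ are $(\min,+)$-products of at most two special matrices, for the blind edges or the relabelling, and of at most two intervals of these ordinary matrices. Both ends of each interval are non-decreasing in $a$ or in $z$.

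The products of such a sliding interval take $O(n)$ matrix multiplications in total, by the standard two-stack method. Keep a split point, the products of all suffixes of the part left of it, and the product of the part right of it. When the left end passes the split point, move the split point to the right end and recompute the suffix products. Each matrix is multiplied in at most twice. So all $C_a$ and $C'_z$ are found in $W^{O(1)}n$ time.

*The middle of a jump.* By (J2), the middle part stays on one track. Fix a track, let $\mu_t$ be its node in layer $t$, and let $P(t)$ be its cost from its start to $\mu_t$. Among the $a$ and $z$ considered above, call $a$ a *row* if the track meets layer $f'(a)$, and call $z$ a *column* if it meets layer $g(z)$. Put
$$D(a)=\min_\nu\big(V(\nu)+C_a(\nu,\mu_{f'(a)})\big)-P(f'(a)),$$
$$E(z)=\min\{D(a)+A(a,z):\ a\text{ is a row with } f'(a)\preceq g(z)\}.$$
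Consider the routes to a node $\nu$ in layer $z$ that end with a jump of our pattern along this track. The cheapest of them costs
$$E(z)+P(g(z))+C'_z(\mu_{g(z)},\nu).$$

The maps $f,g_1,g_2$ are non-decreasing. By Lemma 2.2(a), $A$ therefore satisfies the inequality of Theorem 7.1 for any two rows and any two columns. The maps $f'$ and $g$ are non-decreasing as well. So we can merge rows and columns into one sequence in which $a$ precedes $z$ exactly if $f'(a)\preceq g(z)$.

Discard the columns before the first row and the rows after the last column. Let each position of the sequence act as a copy of the nearest row at or before it, and as a copy of the nearest column at or after it. Copying preserves the inequality and the minima $E(z)$, so Theorem 7.1 applies.

When we reach layer $z$, we advance this computation to column $z$. Every row $a$ before that column has $a\preceq z$. Hence $D(a)$ depends only on values $V$ in layers before $z$, and these are known.

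Each city is a row of at most $W$ tracks and a column of at most $W$ tracks. So all tracks together take $W^{O(1)}n$ time, and the same bound holds for all patterns together.

Finally, we trace a cheapest complete route back through the stored minimizers. The path inside each of its jumps is recovered by plain dynamic programming over the layers of that jump. As the jumps occupy disjoint time intervals, this takes $W^{O(1)}n$ time too. By Lemma 7.2 and the discussion of Property P, we obtain an optimal tour. □

## 8 Lower bounds

The linear bound for sorted input is clearly optimal. The next theorem concerns the sorting step and the dependence on $d$.

**Theorem 8.1**

(a) *An algorithm that accesses the coordinates only through arithmetic operations, square roots and comparisons needs $\Omega(n\log n)$ steps in the worst case to find an optimal tour for an unsorted XY-TSP instance.*

(b) *If $d$ is part of the input, then finding an optimal tour through cities on the coordinate axes of $\mathbb R^d$ is NP-hard, even for polynomially bounded integer coordinates. Under the Exponential Time Hypothesis, no Turing machine solves these instances in $2^{o(d)}n^{O(1)}$ time.*

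*Proof.* (a) Take the city $(0,1)$ and $n-1$ distinct cities on the positive x-axis. By Lemma 2.1 the optimal tour visits the latter in sorted order. So the comparisons must distinguish $(n-1)!/2$ outputs.

(b) We use subtour patching, in the manner of Gilmore & Gomory [8] and of the hardness proof for product matrices in [9].

*The formula.* Start with a 3-SAT formula with $m$ clauses. Give every occurrence of a variable its own copy, tie the copies together by a cycle of implications, and negate copies where necessary. We obtain an equisatisfiable formula with $k=O(m)$ variables, each occurring twice positively and once negatively.

*The instance.* Introduce a root colour $R$, a colour for every clause, and two private colours $P_j,Q_j$ for every variable $j$. Suppose that $j$ occurs positively in the clauses $A$ and $B$, and negatively in $C$. Give the eight *sites* $10j+1,\dots,10j+8$ the colours
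$$A,\ R,\ P_j,\ R,\ C,\ Q_j,\ R,\ B .$$
Let $d=8k$ and $M=d^5$; we may assume that $d$ is large. A colour with sites $s_1,\dots,s_\ell$ gets $\ell$ axes. The $i$-th of them carries cities at $M+s_i$ and $M+s_{i+1}$, with indices taken cyclically. For $\ell=1$ this is a single city.

*Optimal tours.* A tour that visits each axis in one piece has length $\sqrt2Md+O(d^2)$. Every other tour has length at least $\sqrt2M(d+1)$, so optimal tours are of the first kind. Their cross edges form a 2-regular multigraph on the sites, possibly with loops. For sites $x,y$ we have
$$h(M+x,M+y)=\frac{2M+x+y}{\sqrt2}+\frac{(x-y)^2}{4\sqrt2M}+O(d^3/M^2).$$
The axial edges and the first terms have the same total for all these tours, and the errors add up to $o(1/M)$. So an optimal tour minimizes the integer $\Sigma=\sum(x-y)^2$, taken over its cross edges.

A cycle through $\ell$ sites contributes at least $2(\ell-1)$ to $\Sigma$. Equality holds only for a loop and for a 2-cycle on consecutive integers. The cycles must connect all $r$ colours, so $\Sigma\ge2(r-1)$. If equality holds, some disjoint pairs of consecutive sites connect all colours.

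Conversely, given such pairs, keep a spanning tree among them. Put 2-cycles on these pairs and loops on all other sites. Loops alone would give one subtour per colour, and each pair merges two subtours. So we get a tour with $\Sigma=2(r-1)$.

*Correctness.* We show that such pairs exist exactly if the formula is satisfiable. Given a satisfying assignment, choose the positions $12,34,56,78$ for a true variable and $23,45,67$ for a false one. These pairs connect all colours.

Given connecting pairs, call a variable false if its pair $45$ is chosen, and true otherwise. For a false variable the private colours force $23$ and $67$, which exclude $12$ and $78$. A private colour lies in only one pair, so every clause must be paired directly with $R$. Hence every clause is satisfied.

Finally, $d=O(m)$ and $n\le2d$. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in $2^{o(m)}$ time (Impagliazzo, Paturi & Zane [10]). □

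## 9 Conclusions

For any fixed number of mutually perpendicular axes, finding a shortest tour costs no more than sorting, up to a constant factor. Perpendicularity is essential to our proof, because it makes the length of every cross edge the same function of the two radii. We leave open whether two lines crossing at an arbitrary angle admit a near-linear algorithm, and whether the factor $2^{O(d\log d)}$ can be lowered to $2^{O(d)}$.
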